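# Orienting Rooted Two-Edge Connected Hop-Constrained Networks: Exact Approximation Threshold and Hardness of the Oriented Diameter

Claude

*Autonomous unpublished manuscript*

A feasible network for the rooted Two-edge connected Hop-constrained Network Design Problem joins a source $s$ to each destination by two edge-disjoint paths of at most $L$ hops. We consider the problem of orienting such a network so as to minimize the longest round trip between $s$ and a destination. We first give a polynomial time algorithm whose round trips have at most $L^2+L$ hops. Our main result is that, for every fixed $L\ge 2$, it is *NP*-hard to save a single hop on this bound, even when the network has an orientation with round trips of $2L$ hops. Unless *P* = *NP*, the best possible approximation ratio is therefore exactly $(L+1)/2$. We deduce that, for every fixed $K\ge17$, it is *NP*-hard to distinguish graphs of oriented diameter at most $K$ from graphs of oriented diameter at least $K^2/16$. Thus, unless *P* = *NP*, the oriented diameter has no constant factor approximation, and the quadratic guarantee of Chvátal and Thomassen is optimal up to a constant factor. Under the same assumption, the minimum depth of two independent spanning trees has no constant factor approximation either. Finally, unless $NP\subseteq BPTIME(n^{O(\log\log n)})$, neither of these two parameters can be approximated within $o(\sqrt{\log\log n})$ on graphs with $n$ nodes.

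**Keywords:** network design; hop-constraints; orientation; oriented diameter; independent trees; hardness of approximation

## 1. INTRODUCTION

Consider a graph $G=(N,E)$ with a *source* $s$ and a nonempty set of *destinations* in $N\setminus\{s\}$. We call $G$ an *$L$-network* if every destination is joined to $s$ by two edge-disjoint paths of at most $L$ edges each. The $L$-networks are the feasible solutions of the rooted Two-edge connected Hop-constrained Network Design Problem (THNDP) of Huygens, Labbé, Mahjoub, and Pesneau [14].

Given an orientation of $G$, let $\mathrm{in}(v)$ be the directed distance from $s$ to $v$, and $\mathrm{out}(v)$ the directed distance from $v$ to $s$. The *round trip* of $v$ is $\mathrm{in}(v)+\mathrm{out}(v)$. The *Rooted Orientation Problem* (ROP) asks for an orientation that minimizes the largest round trip of a destination. We write $\rho(G)$ for its optimal value. The *oriented diameter* of $G$ is the minimum, over all orientations, of the largest directed distance between two nodes.

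Orientations play two roles in survivable network design. The first concerns models. By Robbins' theorem [19], every two-edge connected graph has a strongly connected orientation, and this is the basis of the strong directed formulations known for problems without hop-constraints [5, 17]. The formulation in [14] is undirected and is limited to $L=2,3$. To direct it, for these or larger values of $L$, one must know what orienting a network does to its hop counts. The second role concerns routing. Two disjoint routes per destination can be stored compactly as two independent trees [15, 21], and such trees induce an orientation. In both cases one would like to find a short orientation, at least approximately, whenever one exists.

In this article, we determine exactly how well this can be done. We show that every $L$-network can be oriented in polynomial time with round trips of at most $L^2+L$ hops for all destinations. We then prove that, for every fixed $L\ge2$, it is *NP*-hard to distinguish $L$-networks with
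$$\rho(G)=2L\qquad\text{from those with}\qquad \rho(G)=L^2+L.$$
The same reduction gives a quadratic gap for the oriented diameter and for the depth of two independent spanning trees. With $L$ growing slowly, it excludes the ratio $o(\sqrt{\log\log n})$ under a stronger complexity assumption.

Distances in orientations were first studied by Chvátal and Thomassen [6]. They show constructively that a bridgeless graph of diameter $d$ has an orientation of diameter at most $2d^2+2d$. This gives, in polynomial time, an orientation of diameter at most $2K^2+2K$ whenever the optimum is $K$. They also prove, using hypergraph two-coloring, that recognizing oriented diameter two is *NP*-hard, which excludes ratios below $3/2$. Fomin et al. [9] obtain the bound $3/2$ for chordal graphs, together with a constant factor algorithm for that class. To our knowledge, $3/2$ has remained the best lower bound for general graphs. The extremal bound of [6] was improved by Babu et al. [4], and an asymptotically tight bound was recently given by Ai et al. [2]. Orientations of unions of closed trails through a root are considered in [1, Section 7]. Extremal results of this kind do not tell whether an algorithm can do better on graphs that have a good orientation. For independent trees, Tapolcai et al. [21] prove *NP*-completeness of a minimum length version and give heuristics.

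Our reduction starts from approximate hypergraph coloring, whose hardness is due to Guruswami et al. [11]. The idea is to make a network read one two-coloring of a hypergraph at each distance from $s$. A direct implementation needs a node for every nested sequence of vertex sets, and so has exponential size. We keep only local views of these sequences, in the spirit of Linial's neighborhood graphs [16]. The main step is to prove that this identification of nodes creates no useful shortcut.

All edges have unit length. Parallel edges are allowed in Section 2, while the graphs built in the reductions are simple. Two spanning trees rooted at $s$ are *edge-independent* (resp., *node-independent*) if, for every node, its two tree paths to $s$ are edge-disjoint (resp., internally node-disjoint and distinct). Their *depth* is the length of the longest of all these paths. We speak of *nodes* for graphs and of *vertices* for hypergraphs. A coloring of a hypergraph $\mathcal H=(V,\mathcal E)$ is *proper* if no hyperedge is monochromatic, and $\chi(\mathcal H)$ is the least number of colors in a proper coloring. The *degree* of $\mathcal H$ is the largest number of hyperedges containing one vertex.

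The rest of the article proceeds as follows. Section 2 gives the orientation algorithm. Section 3 establishes the form of coloring hardness that we need. Section 4 describes and analyzes the reduction, and Section 5 derives the hardness theorems. Section 6 contains some concluding remarks.

## 2. ORIENTING A FEASIBLE NETWORK

Let $\lambda(G)$ be the least integer $\lambda$ such that every destination is joined to $s$ by two edge-disjoint paths of total length at most $\lambda$. This number and the corresponding paths can be computed in polynomial time [20]. An $L$-network has $\lambda(G)\le2L$.

In any orientation, the union of a directed path from $s$ to $t$ and a directed path from $t$ to $s$ is strongly connected. It is therefore bridgeless, and contains two edge-disjoint $st$-paths. Hence
$$\rho(G)\ge\lambda(G). \tag{1}$$

Like the construction in [6], the following algorithm advances by one distance layer at a time. Orienting simultaneously all the paths that go down one side of a bipartition and up the other is also a known device (see, e.g., [4]). The sharp bound comes from taking one of the two sides to be a maximal independent set.

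**Theorem 1.** *If $\lambda=\lambda(G)$ is finite, then one can find in polynomial time an orientation in which every destination has round trip at most $\lambda(\lambda+2)/4$. For an $L$-network, this is at most $L^2+L$.*

**Proof.** We keep only the union of the shortest pairs of paths, since the other edges may be oriented arbitrarily. The graph is now connected and bridgeless. Let $T$ be a breadth first search tree rooted at $s$, and let $d(v)$ be the depth of $v$. Every edge lies on a closed walk through $s$ of length at most $\lambda$, so
$$d(x)+d(y)+1\le\lambda\qquad\text{for every edge } xy. \tag{2}$$
In particular, all depths are at most $r=\lfloor\lambda/2\rfloor$. Put $c_i=\sum_{j=1}^{i}(\lambda-2j)$ for $0\le i\le r$.

We grow a node set $H$ that contains the parent of each of its nodes other than $s$. Only edges with both ends in $H$ are oriented, and distances refer to the edges oriented so far. After stage $i$, the following will hold.

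(i) $H$ contains all nodes of depth at most $i$.

(ii) Every $v\in H$ has round trip at most $2d(v)+c_i$.

(iii) For every component $C$ of $G-H$, there are numbers $\alpha,\beta$ with $\alpha+\beta=c_i$ such that every neighbor $z\in H$ of $C$ satisfies $\mathrm{in}(z)\le d(z)+\alpha$ and $\mathrm{out}(z)\le d(z)+\beta$.

For $i=0$, take $H=\{s\}$. In stage $i\ge1$, we treat each component $C$ separately, using its numbers $\alpha,\beta$ from stage $i-1$.

The component $C$ is a disjoint union of subtrees of $T$, each consisting of all descendants of a *top* node whose parent is in $H$. Call them *branches*. A *link* is a nontree edge that joins two different branches, or a branch and $H$. Every branch meets a link, because the parent edge of its top is not a bridge. Form an auxiliary graph whose nodes are the branches and $H$, and whose edges are the links. Choose in it a maximal independent set $M$ containing $H$.

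Select every link $xy$ such that $y$ lies in a member of $M$. Then $x$ lies in a branch outside $M$. Orient the tree path from $H$ down to $x$, the link from $x$ to $y$, and the tree path from $y$ up to $H$ (which is trivial if $y\in H$). Add the nodes of these paths to $H$. No conflict arises, since tree edges are directed upward in branches of $M$ and downward in the others. By the maximality of $M$, every branch meets a selected link. So all tops are added, and (i) holds.

Let $v$ be a new node on the downward path of a selected link $xy$. By (iii), (2), and $d(v)\ge i$,
$$\mathrm{in}(v)\le d(v)+\alpha,$$
$$\mathrm{out}(v)\le d(x)-d(v)+1+d(y)+\beta\le d(v)+\beta+(\lambda-2i).$$
Symmetrically, a new node $v$ in a branch of $M$ satisfies
$$\mathrm{in}(v)\le d(v)+\alpha+(\lambda-2i),\qquad \mathrm{out}(v)\le d(v)+\beta.$$
This proves (ii).

Now let $C'\subseteq C$ be a component that remains after the stage. An edge with an end in $C'$ is neither a selected link nor the parent edge of a top. Consequently, either $C'$ and all its neighbors lie in a single branch of $M$, or they all lie in branches outside $M$. Property (iii) holds with the numbers $(\alpha+\lambda-2i,\ \beta)$ in the first case, and $(\alpha,\ \beta+\lambda-2i)$ in the second.

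After stage $r$, all nodes belong to $H$, and every round trip is at most
$$2r+c_r=r(\lambda+1-r)\le\lambda(\lambda+2)/4.\qquad ■$$

## 3. COLORING HYPERGRAPHS OF BOUNDED DEGREE

It is *NP*-hard to color a two-colorable hypergraph with any fixed number of colors [11]. We need this result with control over the degree, also when the number of colors grows, and so we include a proof. The methods of this section are known. The Fourier analysis follows Håstad [12] and Holmerin [13], the use of correlated noise to retain perfect completeness follows [7, 10], and degree reduction by sampling is used in [22].

An instance of *Label Cover* consists of a simple biregular bipartite graph with sides $U$ and $W$, label sets $A$ and $B$, and a map $\pi_{uw}:B\to A$ for each edge $uw$. A labeling $\ell$ assigns labels from $A$ to $U$ and labels from $B$ to $W$. It *satisfies* $uw$ if $\pi_{uw}(\ell(w))=\ell(u)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

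**Theorem 2 ([3, 8, 18]).** *There is a constant $\gamma>0$ with the following property. For every integer $k\ge1$, a 3SAT formula of size $m$ can be transformed in time $m^{O(k)}$ into a Label Cover instance whose degrees and label set sizes are at most $7^k$. Its value is $1$ if the formula is satisfiable, and at most $2^{-\gamma k}$ otherwise.*

Given such an instance, let $V=W\times\mathbb F_2^B$. A *noise triple* $(\eta_1,\eta_2,\eta_3)$ of vectors in $\mathbb F_2^B$ is generated as follows. Independently for each $b\in B$, the vector $(\eta_1(b),\eta_2(b),\eta_3(b))$ is zero with probability $1/2$, and is each of the three unit vectors with probability $1/6$.

We define a random set $e\subseteq V$. Choose $u\in U$ uniformly, and two neighbors $w,w'$ of $u$ uniformly and independently. Write $\pi=\pi_{uw}$ and $\pi'=\pi_{uw'}$. Choose, all independently, two noise triples $\eta,\eta'$ and uniform vectors $f_j,f'_j\in\mathbb F_2^B$ and $g_j\in\mathbb F_2^A$ for $j=1,2,3$. The set $e$ consists, for $j=1,2,3$, of the vertices
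$$(w,f_j),\quad (w,\ f_j+g_j\circ\pi+\eta_j),\quad (w',f'_j),\quad (w',\ f'_j+g_j\circ\pi'+\mathbf 1+\eta'_j), \tag{3}$$
where $\mathbf 1$ is the all-ones vector.

**Lemma 1.** *Every possible set $e$ has between 2 and 12 vertices. Moreover:*

*(i) If the instance has value 1, then $V$ has a two-coloring in which no possible set $e$ is monochromatic.*

*(ii) If the instance has value at most $\varepsilon$, and $I\subseteq V$ satisfies $|I|\ge\delta|V|$, then $\Pr[e\subseteq I]\ge\delta^{12}-3\varepsilon$.*

**Proof.** (i) Let $\ell$ satisfy all edges, and give $(w,f)$ the color $f(\ell(w))$. At most one index $j$ has $\eta_j(\ell(w))=1$, and at most one has $\eta'_j(\ell(w'))=1$. For a remaining index, the colors of the four vertices in (3) sum to $1$ in $\mathbb F_2$. They are therefore not all equal.

If $w=w'$, then $\pi=\pi'$, and the same argument with an arbitrary label for $w$ shows that $|e|\ge2$, whatever the value of the instance. If $w\ne w'$, this is obvious.

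(ii) Let $F_w$ be the indicator function of $\{f:(w,f)\in I\}$, and let $\mu_w$ be its mean. For $Y\subseteq B$, put
$$\psi_Y(f)=(-1)^{\sum_{b\in Y}f(b)},\qquad a_w(Y)=\big(\mathbb E_f[F_w(f)\psi_Y(f)]\big)^2.$$
Then $a_w(\emptyset)=\mu_w^2$, $\sum_Ya_w(Y)=\mu_w\le1$, and
$$\mathbb E_f[F_w(f)F_w(f+z)]=\sum_Ya_w(Y)\psi_Y(z).$$
Apply this identity to the six pairs in (3), and average over the vectors $g_j$ and the noise. We obtain
$$\Pr[e\subseteq I]=\mathbb E_{u,w,w'}\sum \nu(Y_1,Y_2,Y_3)\,\nu(Y'_1,Y'_2,Y'_3)\prod_{j=1}^3(-1)^{|Y'_j|}a_w(Y_j)\,a_{w'}(Y'_j). \tag{4}$$
The sum runs over the sets $Y_j,Y'_j\subseteq B$ such that $|Y_j\cap\pi^{-1}(a)|$ and $|Y'_j\cap\pi'^{-1}(a)|$ have the same parity for all $j$ and all $a\in A$. The noise factor is
$$\nu(Y_1,Y_2,Y_3)=\prod_{b\in B}\Big(1-\tfrac13\,|\{j:b\in Y_j\}|\Big).$$
It is nonnegative, and it is at most $(2/3)^{|Y_j|}\le1/|Y_j|$ for every nonempty $Y_j$.

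The term of (4) in which all sets are empty contributes $\mathbb E_u\big[(\mathbb E_{w\sim u}\,\mu_w^6)^2\big]$. By biregularity and convexity, this is at least $\delta^{12}$.

In a negative term, some $|Y'_j|$ is odd. The parity condition then implies that $\pi(Y_j)$ and $\pi'(Y'_j)$ intersect. Summing out the other four sets, we see that the negative terms have total absolute value at most $3\theta$, where
$$\theta=\mathbb E_{u,w,w'}\sum_{Y,Y':\ \pi(Y)\cap\pi'(Y')\ne\emptyset}\frac{a_w(Y)\,a_{w'}(Y')}{|Y|\,|Y'|}.$$

Consider the following random labeling. Each $w\in W$ chooses a nonempty set $Y$ with probability $a_w(Y)$ and takes a uniform element of $Y$ as its label. With the remaining probability, it takes an arbitrary label. Each $u\in U$ chooses a uniform neighbor $w'$, independently repeats this experiment for $w'$, and applies $\pi_{uw'}$ to the result. The expected fraction of satisfied edges is at least $\theta$. Hence $\theta\le\varepsilon$, and (ii) follows. ■

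**Theorem 3.** *Let $h\ge1$. A 3SAT formula of size $m$ can be transformed into a hypergraph $\mathcal H$, with hyperedges of sizes between 2 and 12, such that $\chi(\mathcal H)=2$ if the formula is satisfiable and $\chi(\mathcal H)>2^h$ otherwise. This can be done in either of the following ways.*

*(i) For fixed $h$, deterministically in polynomial time, with degree bounded by a function of $h$.*

*(ii) By a randomized algorithm with error probability at most $1/3$, in time $m^{O(h)}2^{2^{O(h)}}$, with degree $2^{O(h)}$.*

**Proof.** Let $\delta=2^{-h-1}$. Apply Theorem 2 with $k=O(h)$ such that $2^{-\gamma k}\le\delta^{12}/6$. If the formula is unsatisfiable, Lemma 1 shows that every set of at least $\delta|V|$ vertices contains $e$ with probability at least $\delta^{12}/2$.

(i) Take all possible sets $e$ as hyperedges. The degrees and label set sizes of the Label Cover instance are bounded in terms of $h$, and hence so is the degree of $\mathcal H$. Every coloring with $2^h$ colors has a class of at least $\delta|V|$ vertices. Both assertions on $\chi(\mathcal H)$ follow from Lemma 1.

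(ii) Draw $\lceil4|V|\delta^{-12}\rceil$ independent copies of $e$. Delete each vertex lying in more than $60\delta^{-13}$ of them, together with the sets that contain it. At most $\delta|V|$ vertices are deleted. If no set remains, output a single hyperedge of size two. In the satisfiable case, Lemma 1(i) applies.

In the unsatisfiable case, the probability that some set of at least $\delta|V|$ vertices contains no drawn set is at most $2^{|V|}\exp(-2|V|)<1/3$. Suppose this does not happen. At least $|V|/2$ vertices remain, so any coloring of them with $2^h$ colors has a class of at least $\delta|V|$ vertices. This class contains a drawn set, and that set has not been deleted. ■

## 4. FROM HYPERGRAPHS TO NETWORKS

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph of degree $\Delta\ge1$ whose hyperedges have sizes between 2 and 12. Two vertices are adjacent if some hyperedge contains both. Let $\Gamma_r(x)$ be the set of vertices at distance at most $r$ from $x$. Fix positive integers $h,q,R$, and put $L=h+q$. We assume that
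$$qR\ge L. \tag{5}$$

A *chain* is a sequence $\sigma=(S_1,\dots,S_h)$ with $V\supseteq S_1\supseteq\dots\supseteq S_h$. For $x\in V$ and $1\le i\le h$, the *view* of $\sigma$ from $x$ at *level* $i$ is the tuple
$$\langle x,i,\sigma\rangle=\big(x,\ i,\ S_1\cap\Gamma_{iR}(x),\ \dots,\ S_i\cap\Gamma_{iR}(x)\big).$$
We also put $\langle x,0,\sigma\rangle=s$. A view at level $i$ depends only on the first $i$ sets of the chain. It determines $\langle x,i-1,\sigma\rangle$, which we call its *parent*.

A pair $(e,\sigma)$ is *admissible* if $e\in\mathcal E$ and $e\subseteq S_h$. For such a pair, let
$$\tau(e,\sigma)=\{\langle x,h,\sigma\rangle:x\in e\}.$$

The graph $G=G(\mathcal H,h,q,R)$ is defined as follows.

- It contains the source $s$ and all views $\langle x,i,\sigma\rangle$ such that $(e,\sigma)$ is admissible, $x\in e$, and $1\le i\le h$. Equal views are the same node. Each view is joined to its parent by one edge.
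- It contains one destination for each distinct set $\tau(e,\sigma)$. This destination is joined to each view in the set by a path of $q$ edges, whose internal nodes are new.

Levels extend along these last paths, so that the destinations have level $L$ and every edge joins consecutive levels. Deleting $s$ and the destinations leaves a forest of rooted trees. All views in one tree have the same first coordinate $x$, which we call the *owner* of the tree and of its nodes.

The graph $G$ is simple and bipartite. The destination $\tau(e,\sigma)$ is joined to $s$ by $|e|\ge2$ internally node-disjoint paths of length $L$, one for each owner $x\in e$, and $G$ is the union of all these paths. Thus $G$ is a connected bridgeless $L$-network, and $\rho(G)\ge2L$.

The set $\tau(e,\sigma)$ depends only on $e$ and on the restriction of $\sigma$ to $\Gamma_{hR+1}(x)$, for any one $x\in e$. This set has at most $(12\Delta)^{hR+1}$ vertices, and a restriction is specified by giving, for each of them, the number of sets of the chain that contain it. Hence $G$ has at most
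$$1+12L\,|\mathcal E|\,(h+1)^{(12\Delta)^{hR+1}} \tag{6}$$
nodes. By enumerating the restrictions, it can be built in time polynomial in (6) and in the size of $\mathcal H$.

**Lemma 2.** *Suppose that $\chi(\mathcal H)=2$. Then:*

*(i) $G$ has an orientation in which every node lies on a directed cycle of length $2L$ through $s$, and $\mathrm{in}(t)=\mathrm{out}(t)=L$ for every destination $t$.*

*(ii) $G$ has two node-independent spanning trees of depth at most $2L-1$.*

**Proof.** Color $\mathcal H$ properly in red and blue, and give every owned node the color of its owner. Each destination has a red neighbor and a blue neighbor.

(i) Direct the edges meeting red nodes away from $s$, and those meeting blue nodes toward $s$. For each destination, any of its red paths of length $L$ and any of its blue ones form a directed cycle. These cycles cover all nodes.

(ii) In the first tree, a red node points to its neighbor on the preceding level, a destination points to a red neighbor, and a blue node points to some neighbor on the next level. The second tree is defined with the colors exchanged. For every node other than $s$, the two resulting paths to $s$ form a cycle of length $2L$. ■

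We now come to the main step of the reduction.

**Theorem 4.** *If $\chi(\mathcal H)>2^h$, then every orientation of $G$ has a destination whose round trip is at least*
$$2L+\sum_{i=1}^h2(L-i).$$

**Proof.** Fix an orientation. For $S\subseteq V$, let $\chi(S)$ be the chromatic number of the hypergraph formed by $S$ and the hyperedges contained in it. Using disjoint sets of colors, we have $\chi(S\cup S')\le\chi(S)+\chi(S')$ for disjoint $S$ and $S'$.

We construct sets $V=S_1\supseteq\dots\supseteq S_{h+1}$ with $\chi(S_i)>2^{h+1-i}$, and we write $\sigma=(S_1,\dots,S_h)$. Suppose that $S_1,\dots,S_i$ have been chosen, where $i\le h$. The views $\langle x,i,\sigma\rangle$ are then already determined. Split $S_i$ into two classes according to the direction of the parent edge of $\langle x,i,\sigma\rangle$. If this view is not a node of $G$, put $x$ in either class. One class has chromatic number greater than $2^{h-i}$, and we take it as $S_{i+1}$. Call level $i$ *descending* if the edges of the chosen class are directed away from $s$, and *ascending* otherwise.

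Since $\chi(S_{h+1})>1$, there is a hyperedge $e_0\subseteq S_{h+1}$. Let $t_0=\tau(e_0,\sigma)$. We shall prove that
$$\mathrm{out}(t_0)\ge L+\sum_{i\text{ descending}}2(L-i). \tag{7}$$
The same argument, with all arcs reversed, gives the corresponding bound on $\mathrm{in}(t_0)$ with the ascending levels. The two bounds add up to the one in the statement.

Let $P$ be a directed path from $t_0$ to $s$. If there is none, (7) is trivial. Let $t_0,t_1,\dots,t_z$ be the destinations on $P$, in order. They divide $P$ into *sections* $P_1,\dots,P_{z+1}$, where $P_k$ starts at $t_{k-1}$. Choose admissible pairs with $t_k=\tau(e_k,\sigma_k)$, taking $\sigma_0=\sigma$.

The internal nodes of $P_k$ lie in one tree of the forest. Its owner $x_k$ belongs to $e_{k-1}$, and also to $e_k$ if $k\le z$. In particular, $x_k$ and $x_{k+1}$ are equal or adjacent.

Let $p_k$ be the smallest level reached by $P_k$. The last section has $p_{z+1}=0$ and length $L$. For $k\le z$, the section $P_k$ climbs to a view and then goes down to $t_k$. So $1\le p_k\le h$, and
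$$|P_k|=2(L-p_k)\ge2q,\qquad \langle x_k,p_k,\sigma_{k-1}\rangle=\langle x_k,p_k,\sigma_k\rangle. \tag{8}$$

For $1\le i\le h$, say that $P_k$ is *$i$-trapped* if
$$x_k\in S_{i+1}\quad\text{and}\quad\langle x_k,i,\sigma_{k-1}\rangle=\langle x_k,i,\sigma\rangle.$$
The section $P_1$ is $i$-trapped for every $i$. A section that is $i$-trapped is also $j$-trapped for $1\le j\le i$.

**Claim 1.** If level $i$ is descending and $P_k$ is $i$-trapped, then $p_k\ge i$. In particular, $k\le z$.

**Proof.** Otherwise $P_k$ traverses the parent edge of $\langle x_k,i,\sigma_{k-1}\rangle=\langle x_k,i,\sigma\rangle$ toward $s$. But $x_k\in S_{i+1}$, so this edge is directed away from $s$. □

For a descending level $i$, let $k(i)$ be the largest index such that $P_1,\dots,P_{k(i)}$ are all $i$-trapped. By Claim 1, we have $1\le k(i)\le z$. Let $j$ be the smallest descending level greater than $i$, and put $k'(i)=k(j)$. If there is no such level, put $k'(i)=0$. Then $k'(i)\le k(i)$. We *assign* to level $i$ the sections $P_k$ with $k'(i)<k\le k(i)$. No section is assigned twice, and $P_{z+1}$ is not assigned.

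**Claim 2.** The sections assigned to a descending level $i$ have total length at least $2(L-i)$.

**Proof.** Suppose not. By (8), each of them has $p_k\ge i+1$. Each has length at least $2q$, so by (5) there are at most $R-1$ of them.

We first choose an index $a$ such that $P_a$ is $(i+1)$-trapped and $p_a\ge i+1$. If the level $j$ exists, take $a=k(j)$. Then $P_a$ is $j$-trapped, and $p_a\ge j\ge i+1$ by Claim 1. Otherwise, take $a=1$. In this case $P_1$ is assigned to $i$, so $i+1\le p_1\le h$, and $P_1$ is $(i+1)$-trapped. In both cases, there are at most $R$ indices $k$ with $a\le k\le k(i)$, and all of them satisfy $p_k\ge i+1$.

Let $y=x_{k(i)+1}$. For each of these indices, the distance from $x_k$ to $y$ is at most $R$. Hence
$$\Gamma_{iR}(y)\subseteq\Gamma_{(i+1)R}(x_k)\qquad\text{for } a\le k\le k(i). \tag{9}$$

Say that two chains *agree* if their first $i+1$ sets have the same respective intersections with $\Gamma_{iR}(y)$. Since $P_a$ is $(i+1)$-trapped, (9) shows that $\sigma$ agrees with $\sigma_{a-1}$. For $a\le k\le k(i)$, it follows from (8), (9), and $p_k\ge i+1$ that $\sigma_{k-1}$ agrees with $\sigma_k$. Therefore $\sigma$ agrees with $\sigma_{k(i)}$.

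This gives $\langle y,i,\sigma_{k(i)}\rangle=\langle y,i,\sigma\rangle$. Moreover, $y$ belongs to $e_{k(i)}$, and hence to every set of $\sigma_{k(i)}$. Agreement of the sets of index $i+1$ then yields $y\in S_{i+1}$. Thus $P_{k(i)+1}$ is $i$-trapped, contrary to the definition of $k(i)$. □

Summing the bounds of Claim 2 and adding the length $L$ of the last section, we obtain (7). ■

With $q=1$ and $h=L-1$, the bound of Theorem 4 is $L^2+L$. This has a consequence that needs no complexity assumption.

**Corollary 1.** *For every $L\ge2$, there is an instance of the rooted THNDP whose only feasible solution $G$ satisfies $\rho(G)=L^2+L$.*

**Proof.** Let $\mathcal H$ be the complete graph on $2^{L-1}+1$ vertices, and take $G=G(\mathcal H,L-1,1,L)$ as the instance. Each destination has exactly two paths of length at most $L$ to $s$, and these paths cover all edges. So no edge can be omitted. The value of $\rho(G)$ follows from Theorems 1 and 4. ■

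## 5. HARDNESS OF APPROXIMATION

We can now prove the main result.

**Theorem 5.** *For every fixed $L\ge2$, it is NP-hard to distinguish the following two cases for a simple bipartite $L$-network $G$.*

*(i) $G$ has an orientation with $\mathrm{in}(t)=\mathrm{out}(t)=L$ for every destination $t$, and $\rho(G)=2L$.*

*(ii) $\rho(G)=L^2+L$.*

*Moreover, the ROP on $L$-networks can be approximated in polynomial time within $(L+1)/2$, and within no smaller ratio unless P = NP.*

**Proof.** Apply Theorem 3(i) with $h=L-1$, and let $G=G(\mathcal H,L-1,1,L)$. Condition (5) holds. Since $h$, $R$, and $\Delta$ are bounded by constants, (6) shows that $G$ is built in polynomial time. If the formula is satisfiable, Lemma 2 gives (i). Otherwise, Theorems 4 and 1 give (ii).

The quotient of the two values is $(L+1)/2$, so no smaller ratio is possible unless *P* = *NP*. By (1), the algorithm of Theorem 1 has ratio at most $(\lambda(G)+2)/4\le(L+1)/2$. ■

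We turn to the oriented diameter, where no source or destination is specified.

**Theorem 6.** *For every fixed integer $K\ge17$, it is NP-hard to distinguish connected bridgeless simple bipartite graphs of oriented diameter at most $K$ from those of oriented diameter at least $K^2/16$. Hence, unless P = NP, the oriented diameter cannot be approximated in polynomial time within any constant factor.*

**Proof.** Let $L=\lfloor(K+2)/4\rfloor$, and let $G$ be the graph in the proof of Theorem 5. Form $G^*$ from two copies of $G$ by identifying their sources.

In the satisfiable case, orient both copies as in Lemma 2(i). All distances to and from $s$ are at most $2L-1$. So the diameter is at most $4L-2\le K$.

In the other case, consider any orientation of $G^*$. By Theorem 4, there are destinations $t$ and $t'$, one in each copy, with round trips at least $L^2+L$. Every path between them passes through $s$. The distance from $t$ to $t'$ and the distance from $t'$ to $t$ therefore add up to the sum of the two round trips. Since $L\ge(K-1)/4$, one of these distances is at least
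$$L(L+1)\ge(K-1)(K+3)/16\ge K^2/16.\qquad ■$$

As a function of the optimum $K$, the guarantee $2K^2+2K$ of [6] is thus best possible up to a constant factor, unless *P* = *NP*.

**Theorem 7.** *For every fixed $L\ge3$, it is NP-hard to distinguish, among connected bridgeless rooted graphs, those with two node-independent spanning trees of depth at most $2L-1$ from those in which any two edge-independent spanning trees have depth at least $(L^2+L)/2$. Hence, unless P = NP, the minimum depth has no constant factor approximation, for either kind of independence.*

**Proof.** Use the graph $G$ from the proof of Theorem 5. The satisfiable case is Lemma 2(ii).

In the other case, take two edge-independent spanning trees. Direct the first away from $s$ and the second toward $s$. An edge could receive opposite directions only if it were the parent edge of the same node in both trees, and independence excludes this. Orient the remaining edges arbitrarily. By Theorem 4, the two tree paths of some destination have total length at least $L^2+L$. ■

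Finally, we let $L$ grow. To keep the views small, we now use long paths at the destinations and a constant value of $R$.

**Theorem 8.** *Unless $NP\subseteq BPTIME(n^{O(\log\log n)})$, none of the following can be approximated in polynomial time within $o(\sqrt{\log\log n})$ on graphs with $n$ nodes: the value $\rho(G)$, the oriented diameter, and the minimum depth of two edge-independent or node-independent spanning trees.*

**Proof.** Given a formula of sufficiently large size $m$, let $h=\lfloor c\sqrt{\log\log m}\rfloor$, where $c>0$ is a small constant. Apply Theorem 3(ii), and build $G=G(\mathcal H,h,h,2)$. Here $L=2h$, and (5) holds. For the oriented diameter, use two copies of $G$ as in the proof of Theorem 6.

As $\Delta=2^{O(h)}$, (6) shows that the number $n$ of nodes and the construction time are at most $m^{O(h)}\,2^{2^{O(h^2)}}$. For $c$ small enough, this is $m^{O(h)}$. In particular, $\log\log n=O(h^2)$.

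If $\chi(\mathcal H)=2$, then by Lemma 2 the value $\rho$, the oriented diameter, and the depth are at most $4h$, $8h$, and $4h$, respectively. If $\chi(\mathcal H)>2^h$, then Theorem 4 gives
$$\rho(G)\ge4h+\sum_{i=1}^h2(2h-i)=3h^2+3h.$$
By the arguments for Theorems 6 and 7, the three parameters are then at least $3h^2$, $3h^2$, and $3h^2/2$. Each gap is at least $3h/8$. An algorithm with ratio $o(\sqrt{\log\log n})=o(h)$ would therefore decide satisfiability, with error probability at most $1/3$, in time $m^{O(h)}$. ■

## 6. CONCLUDING REMARKS

We have determined the effect of orientation on the feasible networks of the rooted THNDP. Round trips of at most $L^2+L$ hops can always be obtained in polynomial time. For every fixed $L\ge2$, obtaining fewer is *NP*-hard, even when $2L$ hops are possible. By Corollary 1, a directed model that orients each edge once must allow round trips of $L^2+L$ hops if it is to retain a feasible solution of every feasible instance. The same construction shows that, unless *P* = *NP*, the oriented diameter and the depth of two independent spanning trees have no constant factor approximation.

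Some questions are not settled here. For the oriented diameter, we have found the order $K^2$ of the best polynomial time guarantee, but not its leading constant. Our algorithm produces an orientation, and it would be interesting to know whether two edge-independent trees can always achieve the same total length $L^2+L$ for each destination. We also do not claim that the bound of Theorem 8 is tight. Finally, the reduction gives no information on planar networks, which are of practical interest.

## REFERENCES

[1] J. Ai, B. Chen, and Y. Feng, An Erdős-Pach-Pollack-Tuza theorem for oriented diameter, arXiv:2611.03169, 2026.

[2] J. Ai, Y. Chen, Y. Feng, H. Lei, J. Lin, Z. Ren, X. Wang, and R. Zheng, An asymptotically tight bound on oriented diameter, arXiv:2610.09648, 2026.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, J ACM 45 (1998), 501–555.

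[4] J. Babu, D. Benson, D. Rajendraprasad, and S.N. Vaka, An improvement to Chvátal and Thomassen's upper bound for oriented diameter, arXiv:2001.03448, 2020.

[5] M. Chimani, M. Kandyba, I. Ljubić, and P. Mutzel, Orientation-based models for {0,1,2}-survivable network design: Theory and practice, Math Prog 124 (2010), 413–439.

[6] V. Chvátal and C. Thomassen, Distances in orientations of graphs, J Combin Theory Ser B 24 (1978), 61–75.

[7] I. Dinur and V. Guruswami, PCPs via the low-degree long code and hardness for constrained hypergraph coloring, Israel J Math 209 (2015), 611–649.

[8] U. Feige, A threshold of ln n for approximating set cover, J ACM 45 (1998), 634–652.

[9] F.V. Fomin, M. Matamala, and I. Rapaport, Complexity of approximating the oriented diameter of chordal graphs, J Graph Theory 45 (2004), 255–269.

[10] V. Guruswami, P. Harsha, J. Håstad, S. Srinivasan, and G. Varma, Super-polylogarithmic hypergraph coloring hardness via low-degree long codes, SIAM J Comput 46 (2017), 132–159.

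[11] V. Guruswami, J. Håstad, and M. Sudan, Hardness of approximate hypergraph coloring, SIAM J Comput 31 (2002), 1663–1686.

[12] J. Håstad, Some optimal inapproximability results, J ACM 48 (2001), 798–859.

[13] J. Holmerin, Vertex cover on 4-regular hyper-graphs is hard to approximate within 2 − ε, Proc 34th ACM Symp Theory of Computing, 2002, pp. 544–552.

[14] D. Huygens, M. Labbé, A.R. Mahjoub, and P. Pesneau, The two-edge connected hop-constrained network design problem: Valid inequalities and branch-and-cut, Networks 49 (2007), 116–133.

[15] A. Itai and M. Rodeh, The multi-tree approach to reliability in distributed networks, Inform Comput 79 (1988), 43–59.

[16] N. Linial, Locality in distributed graph algorithms, SIAM J Comput 21 (1992), 193–201.

[17] T.L. Magnanti and S. Raghavan, Strong formulations for network design problems with connectivity requirements, Networks 45 (2005), 61–79.

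[18] R. Raz, A parallel repetition theorem, SIAM J Comput 27 (1998), 763–803.

[19] H.E. Robbins, A theorem on graphs, with an application to a problem of traffic control, Amer Math Monthly 46 (1939), 281–283.

[20] J.W. Suurballe, Disjoint paths in a network, Networks 4 (1974), 125–145.

[21] J. Tapolcai, G. Rétvári, P. Babarczi, E. Bérczi-Kovács, P. Kristóf, and G. Enyedi, Scalable and efficient multipath routing: Complexity and algorithms, Proc 23rd IEEE Int Conf Network Protocols, 2015.

[22] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, Proc 33rd ACM Symp Theory of Computing, 2001, pp. 453–461.
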